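# A Square-Root Law for Robustly Learning Decision Lists against Evasion Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a decision list so that it withstands $\rho$ adversarial bit flips takes a number of examples exponential in $\rho$. We ask how the base of this exponential depends on the length of the list. For lists of $w\rho$ tests, each an arbitrary function of $k$ bits, we show that the base is $\Theta(k\sqrt w)$ under log-Lipschitz distributions, for all $w$ up to $(\log k)^{1-o(1)}$. Behind this is an extremal result for $k$-CNF formulas. In the same range, the sparsest covering code of radius $\rho$ defined by $w\rho$ checks on $k$ bits occupies a fraction $\Theta(k)^{-\rho}w^{-(\rho-1)/2}$ of the hypercube. Parity checks, however many, cannot go below $\Theta(k)^{-\rho}$. Hamming codes are thus optimal up to a constant at radius one, but from radius two onwards nonlinear checks beat all parity checks of the same width by an unbounded factor.

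## 1 Introduction

In an evasion attack, an adversary changes a few bits of a test input after training has finished. A hypothesis is *exact-in-the-ball* robust at that input if it agrees with the target at every point the adversary can reach [5, 9]. This is hard to achieve when an error region is too small to appear in the sample and yet lies close to most inputs.

Gourdeau, Kanade, Kwiatkowska and Worrell [10] proved that $k$-decision lists can be learned robustly against $\log n$ flips from polynomially many examples. Their tool is an isoperimetric bound: if the solutions of a $k$-CNF formula are rare enough, then so are the points near a solution. In coding terms, a covering code defined by local constraints cannot be very sparse. We ask how the *number* of constraints enters.

> *How sparse can a covering code of radius $\rho$ be if it is defined by $w\rho$ checks on $k$ bits each? How much does the length of a decision list add to the cost of learning it robustly?*

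There are two natural guesses for the inverse density. An attacker can find a nearest solution by repeatedly branching on the $k$ variables of a violated check. This suggests $\Theta(k)^\rho$, which products of Hamming codes attain. On the other hand, the checks may involve $kw\rho$ variables, so the volume of a Hamming ball allows $\Theta(kw)^\rho$. The true base is the geometric mean of the two.

### 1.1 Our Contributions

Logarithms are in base 2, and we write
$$W(k)=\frac{\log k}{20(\log\log k)^3}.$$

**A Square-Root Law for Covering:** For large $k$, every $\rho\ge1$ and $1\le w\le W(k)$, the largest possible inverse density is
$$\Theta(k)^\rho\, w^{(\rho-1)/2}$$
(Theorems 3 and 9). The first flip is worth a factor $\Theta(k)$, and each later flip is worth $\Theta(k\sqrt w)$. The upper bound holds for log-Lipschitz distributions and for partial coverings.

**A Separation from Parity Checks:** For any number of parity checks of width $k$, the answer is $\Theta(k)^\rho$ (Theorem 11). Already at radius two, general checks do better by a factor $(\log k)^{1/2-o(1)}$.

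**Sample Complexity Bounds:** For $w$ in the same range, learning lists of $w\log n$ tests against $\log n$ flips has sample complexity
$$n^{\log k+\frac12\log w\pm O(1)}$$
(Corollaries 4 and 10). For $k$-decision lists of unrestricted length, the cost per flip is therefore superlinear in $k$, and the exponent is $\log k+\Theta(\log\log k)$. In this unrestricted case we do not determine the coefficient of $\log\log k$. We show that it is asymptotically between $1/2$ and $1$.

### 1.2 Related Work

The upper bound of [10] has degree $O(k8^k(1+\alpha)^{2k^2})$ in $n$, where $\alpha$ is the log-Lipschitz parameter. The lower bound there is $2^{\kappa\rho}$ for $\kappa<2$, and that paper asks for lower bounds that depend on $k$. The thesis [8] has better upper bounds for several subclasses.

In coding theory, Gallager [7] showed that parity checks of bounded width cannot achieve the capacity of the binary symmetric channel; see [16] for refinements. Martinian and Yedidia [13] showed that they are also poor erasure quantizers. Theorem 11 is a statement of this kind for the covering radius, and Theorem 9 shows that it fails without linearity.

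Our construction uses the sum-of-squares idea of Behrend [2], which also underlies the protocol of Chandra, Furst and Lipton [4] for testing a sum. The closest precedent is by Gowers and Janzer [11], who force a linear relation among several vectors by prescribing their pairwise inner products. We store those inner products in the codeword, so that one extra flip sets them all. Yekhanin [17] recently used Behrend's construction to beat linear codes in a packing problem with no locality constraint.

Our upper bound for few checks takes a maximal disjoint family, as the proof in [10] does. Its members are sets of checks that hide many nearby inputs, where [10] uses single clauses. The complementary bound for an unlimited number of checks is a direct adaptation of the satisfiability coding lemma of Paturi, Pudlák and Zane [14].

## 2 Problem Set Up

We first fix the learning model, and then the formulas and distributions.

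### 2.1 Robust Learning

Let $B_\rho(x)$ be the Hamming ball of integer radius $\rho$ around $x\in\{0,1\}^n$. For $G\subseteq[n]$, let $x\oplus G$ be $x$ with the bits in $G$ flipped. The robust risk of a hypothesis $h$ against a target $c$ is
$$\mathsf R_\rho(h,c)=\Pr_{x\sim D}\big(\exists z\in B_\rho(x): h(z)\ne c(z)\big).$$

**Definition 1.** Fix $0<\varepsilon,\delta\le1/4$. The *$\rho$-robust sample complexity* of a concept class under a family of distributions is the least $m$ with the following property. Some learner, given $m$ independent labelled examples, outputs $h$ with $\mathsf R_\rho(h,c)<\varepsilon$ with probability at least $1-\delta$, for every target in the class and every distribution in the family.

We place no limit on running time.

### 2.2 Concept Classes and Distribution Families

**Definition 2.** A *$k$-check* is a Boolean function of at most $k$ specified variables, called its *scope*. The class $\mathsf{DL}(k,M)$ consists of the decision lists with at most $M$ rules, each testing a $k$-check, followed by a default rule. The first rule whose test holds *fires* and supplies the label.

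Writing each test as a DNF shows that $\mathsf{DL}(k,M)$ lies in Rivest's class $k$-DL [15], where tests are conjunctions of at most $k$ literals. The classes coincide for large $M$. Likewise, conjunctions of $k$-checks are exactly the $k$-CNF formulas.

For such a conjunction $\varphi$, let $\mathsf S_\rho=\mathsf S_\rho(\varphi)$ be the probability that $x\sim D$ is within distance $\rho$ of a solution. If $\mathsf S_\rho=1$ under the uniform distribution, the solutions form a covering code of radius at most $\rho$, and we call $\mathsf S_0$ its *density*.

A distribution $D$ is *$\alpha$-log-Lipschitz* [1] if $D(x)\le\alpha D(x')$ whenever $x,x'$ differ in one bit. The uniform distribution is the case $\alpha=1$. Summing this inequality shows that, conditioned on the values of any other variables, a variable takes each value with probability between $\frac1{1+\alpha}$ and $\frac\alpha{1+\alpha}$. Throughout,
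$$\beta=\alpha(1+\alpha),\qquad \theta=1/\ln k,\qquad k\ge8,$$
so that $\theta<1/2$.

## 3 The $\rho$-Expansion of Satisfying Assignments for Formulas with Few Checks

This section proves the upper half of the square-root law.

**Theorem 3.** For every $\alpha\ge1$ there are $C$ and $k_0$ such that the following holds. Let $k\ge k_0$ and $\rho\ge1$, let $\varphi$ be a conjunction of $k$-checks, and let $D$ be $\alpha$-log-Lipschitz.

(i) If $\varphi$ has at most $w\rho$ checks, where $1\le w\le(\log k)^{3/2}$, then
$$\mathsf S_0\ge \mathsf S_\rho^4\,(Ck)^{-\rho}\,w^{-(\rho-1)/2}.$$

(ii) For any number of checks, $\mathsf S_0\ge \mathsf S_\rho^4\,(Ck)^{-\rho}(\log k)^{-(\rho-1)}$.

**Corollary 4.** Fix $\alpha,k,w$ as above. Let $n$ be large and $\rho=\lfloor\log n\rfloor$. Under $\alpha$-log-Lipschitz distributions, the $\rho$-robust sample complexity of $\mathsf{DL}(k,w\rho)$ is at most $n^{\log k+\frac12\log w+O_\alpha(1)}$. That of $k$-DL is at most $n^{\log k+\log\log k+O_\alpha(1)}$.

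The corollary is proved in Appendix A. For the theorem we need four lemmas. In each, $\rho\geq1$, $D$ is $\alpha$-log-Lipschitz, and $\varphi$ is a conjunction of $k$-checks, which we may assume satisfiable. The first lemma accounts for the first flip.

**Lemma 5.** $\mathsf S_{\rho-1}\ge \mathsf S_\rho^2/(4\beta k)$.

*Proof.* For each non-solution $x$, fix a violated check and let $K(x)$ be its scope. Put $p=\mathsf S_\rho/(2k)$. Draw $x\sim D$ and an independent set $J$ containing each coordinate independently with probability $p$. Let $Q_{x,J}$ be the subcube of points that agree with $x$ outside $J$. Draw $y$ from $D$ conditioned on $Q_{x,J}$. Then
$$\Pr(x,J,y)=\Pr(J)\,\frac{D(x)D(y)}{D(Q_{x,J})}.$$
This is symmetric in $x$ and $y$, so $y\sim D$.

Call the triple *good* if $x$ is not a solution, $J\cap K(x)=\emptyset$, and $y$ is within distance $\rho$ of a solution. Good triples have total probability at least $\mathsf S_\rho-\mathsf S_0-kp$.

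In a good triple, $y$ violates the check chosen for $x$. Hence there is $i\in K(x)$ such that $y\oplus\{i\}$ is within distance $\rho-1$ of a solution. Take the least such $i$ and map the triple to $(x,J\cup\{i\},y\oplus\{i\})$.

This map is injective, because $i$ is the only element of $(J\cup\{i\})\cap K(x)$. It multiplies probabilities by at least $\frac p{1-p}\cdot\frac1\alpha\cdot\frac1{1+\alpha}$. Therefore
$$(1-p)\beta\,\mathsf S_{\rho-1}\ge p(\mathsf S_\rho-\mathsf S_0-kp).$$
Since $\mathsf S_0\le\beta \mathsf S_{\rho-1}$, we get $\beta \mathsf S_{\rho-1}\ge p(\mathsf S_\rho-kp)=\mathsf S_\rho^2/(4k)$. ∎

For the other flips, we charge each input to a nearest solution. To break ties, measure a set of flips by $\omega(G)=\sum_{i\in G}(1+2^{-i})$. Distinct sets have distinct weights, and $|G|\le\omega(G)<|G|+1$. So every point has a unique $\omega$-nearest solution, which is also nearest in Hamming distance. For a solution $z$, let
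$$\mathcal V(z)=\{G: |G|\le\rho\text{ and }z\text{ is the }\omega\text{-nearest solution to }z\oplus G\}.$$
By the triangle inequality, $\mathcal V(z)$ is closed under taking subsets. In particular, if $i\in G\in\mathcal V(z)$ then $z\oplus\{i\}$ is not a solution. With $z$ always ranging over solutions,
$$\mathsf S_\rho=\sum_z\sum_{G\in\mathcal V(z)}D(z\oplus G)\le\sum_zD(z)\sum_{G\in\mathcal V(z)}\alpha^{|G|}.\tag{1}$$

Let $\Gamma(G)$ be the set of checks whose scope meets $G$. For a set $U$ of checks, put
$$N_z(U)=\sum_{G\in\mathcal V(z):\ \Gamma(G)\subseteq U}\alpha^{-|G|}.$$
The next lemma says that disjoint sets of checks make separate contributions to the rarity of solutions.

**Lemma 6.** If $U_1,\dots,U_T$ are pairwise disjoint, then $\sum_zD(z)\prod_{t}N_z(U_t)\le1$.

*Proof.* Let $V_t=\{i:\emptyset\ne\Gamma(\{i\})\subseteq U_t\}$. These sets are disjoint, and every set counted by $N_z(U_t)$ lies in $V_t$. Consider the tuples $(z,G_1,\dots,G_T)$ in which $G_t$ is counted by $N_z(U_t)$. Send such a tuple to $x=z\oplus G_1\oplus\dots\oplus G_T$. Since $D(x)\ge D(z)\prod_t\alpha^{-|G_t|}$, it suffices to show that this map is injective.

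Suppose $(z',G'_1,\dots,G'_T)$ has the same image. Fix $t$ and let $z''=z\oplus G_t\oplus G_t'$. A check in $U_t$ reads no variable of $V_s$ for $s\ne t$, so it takes the same value on $z''$ as on $z'$. A check outside $U_t$ reads no variable of $V_t$, so it takes the same value on $z''$ as on $z$.

Thus $z''$ is a solution, and it differs from $z\oplus G_t$ exactly on $G_t'$. As $G_t\in\mathcal V(z)$, we have $\omega(G_t)\le\omega(G_t')$. By symmetry the weights are equal, so $G_t=G'_t$. This holds for all $t$, whence $z=z'$. ∎

The square root comes from a balance. For a threshold $L$, at most $kw\rho/L$ variables lie in more than $L$ checks. Flips of the other variables touch few checks. By Lemma 6, the sets of checks that hide many such flips cannot be spread widely: in the main case, they all meet a set of $O(L\rho)$ checks, which read $O(kL\rho)$ variables. The two counts agree at $L=\sqrt w$.

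**Lemma 7.** Suppose that $\varphi$ has at most $w\rho$ checks, where $w\ge1$ and $\alpha w^{2\sqrt w}\le\sqrt k$. Then
$$\mathsf S_\rho\le(200\,\alpha k\sqrt w)^\rho\,\mathsf S_0^{1-\theta}.$$

*Proof.* Put $L=\sqrt w$. Summing over all sets $U$ of checks gives
$$\sum_Uw^{-|U|}\le(1+1/w)^{w\rho}\le e^\rho.\tag{2}$$
Let $\pi(U)=\frac12e^{-\rho}w^{-|U|}$, so that $\sum_U\pi(U)\le\frac12$. Define
$$Y(z)=\sum_{T\ge0}\ \sum_{(U_1,\dots,U_T)}\ \prod_{t=1}^T\pi(U_t)N_z(U_t),$$
where the inner sum is over tuples of pairwise disjoint nonempty sets of checks. By Lemma 6,
$$\sum_zD(z)Y(z)\le\sum_{T\ge0}2^{-T}=2.\tag{3}$$

*Exceptional variables.* Fix $z$. Call a nonempty $U$ *rich* if $\pi(U)N_z(U)\ge k^{|U|/(2L)}$. Take a maximal family of pairwise disjoint rich sets, possibly empty, and let $R$ be its union. This family contributes a term to $Y(z)$, so $Y(z)\ge k^{|R|/(2L)}$. Equivalently,
$$e^{|R|/(2L)}\le Y(z)^\theta.\tag{4}$$
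Let $X$ consist of the variables that lie in more than $L$ scopes or in the scope of a check of $R$. Then $|X|\le kL\rho+k|R|$.

*Flips that avoid $X$.* Let $a_b$ count the $G\in\mathcal V(z)$ with $|G|=b$ and $G\cap X=\emptyset$. For such a $G$ with $b\ge1$, the set $U=\Gamma(G)$ is nonempty, has size at most $bL$, and is disjoint from $R$. By maximality it is not rich, so
$$N_z(U)\le 2e^\rho w^{bL}k^{b/2}.$$
Each such $U$ arises from at most $\alpha^bN_z(U)$ sets $G$ of size $b$. By (2), at most $e^\rho w^{bL}$ sets $U$ have size at most $bL$. Hence
$$a_b\le2e^{2\rho}\big(\alpha w^{2L}\sqrt k\big)^b\le2e^{2\rho}k^b.$$
This also holds for $b=0$.

*All flips.* Every $G\in\mathcal V(z)$ is determined by $G\cap X$ and $G\setminus X$, and the latter is in $\mathcal V(z)$. With $\tau=1/(2kL)$, we obtain
$$\tau^\rho|\mathcal V(z)|\le\sum_{G\in\mathcal V(z)}\tau^{|G|}\le(1+\tau)^{|X|}\sum_ba_b\tau^b\le e^{\rho/2+|R|/(2L)}\cdot4e^{2\rho}.$$
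By (4), $|\mathcal V(z)|\le4(2e^{5/2}kL)^\rho\,Y(z)^\theta$. Hölder's inequality and (3) give $\sum_zD(z)Y(z)^\theta\le2\mathsf S_0^{1-\theta}$. Substituting in (1) proves the lemma, since $16e^{5/2}<200$. ∎

The last lemma follows the method of [14] and is used only when the number of checks is unlimited.

**Lemma 8.** For any number of checks, $\mathsf S_\rho\le(\beta k\ln k)^\rho\,\mathsf S_0^{1-\theta}$.

*Proof.* Let $s(z)$ count the variables $i$ for which $z\oplus\{i\}$ is not a solution. Fix an order of the variables and assign them in turn. If some check whose last variable is $i$ is violated by exactly one value of $x_i$, take the first such check and choose the other value. We then call $i$ *forced*. Otherwise draw $x_i$ from $D$ conditioned on the earlier values.

A solution $z$ with $F$ forced variables is produced with probability at least $D(z)(1+1/\alpha)^F$. In a uniformly random order, each variable counted by $s(z)$ is forced at $z$ with probability at least $1/k$. Jensen's inequality and $\ln(1+1/\alpha)\ge1/(1+\alpha)$ therefore give
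$$\sum_zD(z)\,e^{s(z)/((1+\alpha)k)}\le1.$$
Members of $\mathcal V(z)$ contain only variables counted by $s(z)$. Put $\tau=\theta/(\beta k)$. By (1) and Hölder's inequality,
$$\tau^\rho \mathsf S_\rho\le\sum_zD(z)(1+\alpha\tau)^{s(z)}\le\sum_zD(z)\,e^{\theta s(z)/((1+\alpha)k)}\le \mathsf S_0^{1-\theta}.\qquad∎$$

*Proof of Theorem 3.* For $\rho=1$, apply Lemma 5. Let $\rho\ge2$. Since $1/(1-\theta)\le1+2\theta$,
$$B^{1/(1-\theta)}\le e^4B\qquad\text{whenever }1\le B\le k^2.\tag{5}$$
In case (i) there are at most $2w(\rho-1)$ checks, and $(2w)^{2\sqrt{2w}}=k^{o(1)}$. For large $k$, Lemma 7 thus gives
$$\mathsf S_{\rho-1}\le B^{\rho-1}\mathsf S_0^{1-\theta},\qquad B=200\alpha k\sqrt{2w}.$$
In case (ii), Lemma 8 gives the same with $B=\beta k\ln k$. For large $k$, both values of $B$, and also $4\beta k$, are at most $k^2$. By Lemma 5 and (5),
$$\mathsf S_0\ge\left(\frac{\mathsf S_\rho^2}{4\beta k\,B^{\rho-1}}\right)^{1/(1-\theta)}\ge\frac{\mathsf S_\rho^4}{4e^4\beta k\,(e^4B)^{\rho-1}}.\qquad∎$$

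## 4 A Matching Sample Complexity Lower Bound

We now show that Theorem 3(i) is tight, up to the value of $C$, for $w\le W(k)$. In this section the distribution is uniform.

**Theorem 9.** Let $k$ be sufficiently large, $\rho\ge1$ and $1\le w\le W(k)$. There is a conjunction of at most $w\rho$ $k$-checks, on at most $\rho k\sqrt w$ variables, with
$$\mathsf S_\rho=1\qquad\text{and}\qquad \mathsf S_0\le(k/48)^{-\rho}\,w^{-(\rho-1)/2}.$$

**Corollary 10.** For these parameters and $n\ge\rho k\sqrt w$, the $\rho$-robust sample complexity of $\mathsf{DL}(k,w\rho)$ is at least $\frac12(k/48)^\rho w^{(\rho-1)/2}$. For $\rho=\lfloor\log n\rfloor$ and large $n$, this is at least $n^{\log k+\frac12\log w-6}$. In particular, the exponent for $k$-DL is at least $\log k+(\frac12-o(1))\log\log k$ as $k\to\infty$.

Nonlinear checks are essential to Theorem 9, as the next result shows. Its proof is in Appendix B.

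**Theorem 11.** Every conjunction of parity checks on at most $k$ variables each satisfies $\mathsf S_0\ge \mathsf S_\rho^{4/3}(2^{13}k)^{-\rho}$ for all $\rho\ge1$.

To prove Theorem 9, we start from a radius-one code that is too sparse to be a $k$-CNF. Membership in it has a short certificate, which can be verified by reading two parts of the codeword at a time. We append the certificates of several codewords in a form that a single flip can overwrite.

Set
$$\ell=\lfloor\log(k/3)\rfloor,\qquad q=2^\ell,\qquad g=\lceil\log\ell\rceil.$$
Let $L$ be the largest number of the form $2^j-1$ that is at most $\sqrt w$. For large $k$,
$$k/6<q\le k/3,\qquad (L+1)/2\ge\sqrt w/4,\qquad L^2\le\ell/(18g^3).\tag{6}$$

A *block* consists of $q$ variables $x_u$, indexed by $u\in\mathbb F_2^\ell$. Its *value* is $\sum_ux_uu\in\mathbb F_2^\ell$. The value of a random block is uniform, and one flip changes it to any desired value. Requiring $\rho$ disjoint blocks to have value zero uses only parity checks and gives density $q^{-\rho}$. So the base $\Theta(k)$ in Theorem 11 is attained.

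Split the last $\ell-1$ bits of a value into $d=\lceil(\ell-1)/(4g^2)\rceil$ groups of at most $4g^2$ bits, and read each group as an integer. A value is then a pair $(\xi,v)$ with
$$\xi\in\{0,1\},\qquad v\in\prod_{j=1}^d\{0,\dots,Q_j-1\}\subseteq\mathbb Z^d,$$
where $Q_j\le Q:=2^{4g^2}$ and $\prod_jQ_j=q/2$.

A *gadget* consists of $L$ blocks, with values $(\xi_a,v_a)$ for $a\in[L]$. It is *balanced* if $(\xi_1,\dots,\xi_L)$ lies in the binary Hamming code of length $L$ and, for every $j$, the $j$th coordinate of $\sum_av_a$ is divisible by $Q_j$. Covering codes of this type are standard; see [3].

**Lemma 12.** A random gadget is balanced with probability $2/((L+1)q)$. Every gadget can be balanced with at most one flip.

*Proof.* The two conditions are independent and have probabilities $1/(L+1)$ and $2/q$. The Hamming code has covering radius one, so for some $a$ the first condition can be met by resetting $\xi_a$ alone. The second can be met by resetting $v_a$ for the same $a$. One flip in block $a$ does both. ∎

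A *certificate* is a triple $(\zeta,t,\gamma)$ in which

- $\zeta$ is a word of the Hamming code of length $L$;
- $t\in\mathbb Z^d$ has $t_j\in\{0,Q_j,\dots,(L-1)Q_j\}$ for all $j$;
- $\gamma$ is a symmetric $L\times L$ integer matrix with $|\gamma_{ab}|\le dL^2Q^2$ and $\sum_{a,b}\gamma_{ab}=0$.

It *fits* a gadget if, for all $1\le a\le b\le L$,
$$\xi_a=\zeta_a\qquad\text{and}\qquad\langle Lv_a-t,\ Lv_b-t\rangle=\gamma_{ab}.\tag{7}$$
The inner product is taken over the integers.

**Lemma 13.** Exactly one certificate fits a balanced gadget, and none fits an unbalanced one. For large $k$ there are at most $2^{\ell/g}$ certificates.

*Proof.* If a certificate fits, then
$$0=\sum_{a,b}\gamma_{ab}=\Big\|\sum_a(Lv_a-t)\Big\|^2=L^2\Big\|\sum_av_a-t\Big\|^2.$$
So $t=\sum_av_a$. It follows that the gadget is balanced and determines $\zeta$, $t$ and $\gamma$.

Conversely, for a balanced gadget put $t=\sum_av_a$ and define $\zeta,\gamma$ by (7). Each $t_j$ is a nonnegative multiple of $Q_j$ below $LQ_j$. The coordinates of $Lv_a-t$ have absolute value at most $LQ$, and the entries of $\gamma$ sum to zero by the same identity. So this is a certificate.

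There are at most $2^LL^d(3dL^2Q^2)^{L^2}$ certificates. We have $\log L\le g/2$ and $\log d\le g$. By (6), for large $k$ the logarithm of this count is at most
$$\frac{dg}2+L^2(8g^2+2g+3)\le\frac{\ell}{8g}+\frac g2+9g^2L^2\le\frac\ell{8g}+\frac g2+\frac\ell{2g}\le\frac\ell g.\qquad∎$$

*Proof of Theorem 9.* For $0\le j\le g$, a *unit of size $j$* consists of $j$ gadgets and one further block, all on disjoint variables. By Lemma 13, we can fix an injective encoding of $j$-tuples of certificates as block values.

One check says that the further block encodes such a tuple. For each gadget and each pair $a\le b$, another check says that (7) holds for the certificate encoded for that gadget. This check is false if nothing is encoded. Every check reads at most $3q\le k$ variables. The unit has $1+jL(L+1)/2\le(j+1)w$ checks.

By Lemma 13, the checks hold exactly when all $j$ gadgets are balanced and the further block has the one value that encodes their certificates. Put $\lambda=(L+1)/2$. By Lemma 12, this has probability $q^{-(j+1)}\lambda^{-j}$. Any assignment can be repaired with $j+1$ flips: balance each gadget, then set the further block.

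Take $r=\lceil\rho/(g+1)\rceil$ disjoint units whose sizes sum to $\rho-r$. This is possible because $0\le\rho-r\le gr$. Their conjunction has at most $w\rho$ checks and at most $\rho Lq\le\rho k\sqrt w$ variables. It satisfies
$$\mathsf S_\rho=1,\qquad 1/\mathsf S_0=q^\rho\lambda^{\rho-r}.$$
Since $1\le\lambda\le2^g$ and $r-1\le\rho/(g+1)$, we have $\lambda^{r-1}\le2^\rho$. By (6),
$$1/\mathsf S_0\ge(k/12)^\rho(\sqrt w/4)^{\rho-1}\ge(k/48)^\rho\,w^{(\rho-1)/2}.\qquad∎$$

*Proof of Corollary 10.* We use the two-target argument of [9, 10]. Let $\varphi$ be given by Theorem 9. The list that outputs $0$ when some check fails and $1$ by default computes $\varphi$. So both $\varphi$ and the constant $0$ are in $\mathsf{DL}(k,w\rho)$.

Every ball of radius $\rho$ contains a point where these targets differ. Hence $\mathsf R_\rho(h,0)+\mathsf R_\rho(h,\varphi)\ge1$ for every $h$, and no hypothesis succeeds for both.

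Run a learner on the two targets with the same $m$ inputs and the same internal randomness. With probability at least $1-m\mathsf S_0$ the labels coincide, and then one of the runs fails. Thus $1-m\mathsf S_0\le2\delta\le1/2$, so $m\ge1/(2\mathsf S_0)$. The remaining claims follow from $\log48<6$ and the choice $w=W(k)$. ∎

**Remark 14.** A linear code needs only $\log(1/\mathsf S_0)$ checks. Among all $k$-check covering codes with at most that many checks, the least density at radius $\rho\ge2$ is
$$k^{-\rho}(\log k)^{-(1/2+o(1))(\rho-1)}\qquad(k\to\infty).$$
Indeed, Theorem 3(ii) gives $\log(1/\mathsf S_0)\le2\rho\log k$, so Theorem 3(i) applies with $w=2\log k$. Conversely, the formula of Theorem 9 with $w=W(k)$ has at most $\rho\log(k/48)\le\log(1/\mathsf S_0)$ checks.

## 5 Conclusion

The cost of withstanding each flipped bit grows as the square root of the number $w$ of tests per flip, for $w$ up to $(\log k)^{1-o(1)}$. The effect is absent both for a single flip and for parity checks. Our constants are not optimized, and the separation from parity checks is asymptotic in $k$.

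We have not determined where the growth stops. For lists of unrestricted length, the cost per flip is at least of order $k\sqrt{\log k}/(\log\log k)^{3/2}$ and at most of order $k\log k$. By Remark 14, a construction with a higher power of $\log k$ would need many more checks than it has bits of redundancy. We conjecture that the true cost is $k(\log k)^{1/2+o(1)}$.

## References

[1] P. Awasthi, V. Feldman and V. Kanade. Learning using local membership queries. COLT, 2013.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 1946.

[3] A. Blokhuis and C. W. H. Lam. More coverings by rook domains. *J. Combin. Theory Ser. A*, 1984.

[4] A. Chandra, M. Furst and R. Lipton. Multi-party protocols. STOC, 1983.

[5] D. Diochnos, S. Mahloujifar and M. Mahmoody. Adversarial risk and robustness: general definitions and implications for the uniform distribution. NeurIPS, 2018.

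[6] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

[7] R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[8] P. Gourdeau. *Sample Complexity of Robust Learning against Evasion Attacks*. DPhil thesis, Oxford, 2023. arXiv:2308.12054.

[9] P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. On the hardness of robust classification. *JMLR*, 2021.

[10] P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. Sample complexity bounds for robustly learning decision lists against evasion attacks. IJCAI, 2022.

[11] W. T. Gowers and B. Janzer. Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques. arXiv:2003.02754.

[12] S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. STOC, 2020.

[13] E. Martinian and J. Yedidia. Iterative quantization using codes on graphs. arXiv:cs/0408008.

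[14] R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. FOCS, 1997.

[15] R. Rivest. Learning decision lists. *Machine Learning*, 1987.

[16] G. Wiechman and I. Sason. On the parity-check density and achievable rates of LDPC codes. arXiv:cs/0505078.

[17] S. Yekhanin. Nonlinear fixed-distance codes via real lifts of moment configurations. arXiv:2610.19960.

## A Proof of Corollary 4

Implied constants in this appendix may depend on $k,w,\alpha,\delta$. We use the standard Occam bound. With probability at least $1-\delta/2$, every member of a finite class $\mathcal H$ that is consistent with $m$ examples has error at most $\ln(2|\mathcal H|/\delta)/m$.

As in [10], we split the error region into *cells*. A cell is the set of inputs on which a given rule of $c$ and a given rule of $h$, with different labels, both fire. It is the conjunction of their tests and the negations of all earlier tests.

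Let $B=200\alpha k\sqrt{2w}$ for the first claim and $B=\beta k\ln k$ for the second. Take $m=\lceil(2e^4B)^\rho\rceil$, which is within the stated bounds. By (5),
$$B^\rho m^{-(1-\theta)}\le2^{-\rho/2}=O(n^{-1/2}).\tag{8}$$

*Short lists.* The logarithm of the size of $\mathsf{DL}(k,w\rho)$ is $O(\rho\log n)$. Output any consistent member. With probability at least $1-\delta$, its error is at most $\eta=O(\rho\log n/m)$. There are $O(\rho^2)$ cells, each with at most $2w\rho$ checks and mass at most $\eta$. Lemma 7 gives
$$\mathsf R_\rho(h,c)=O(\rho^2B^\rho\eta^{1-\theta}),$$
which tends to $0$ by (8).

*Unrestricted lists.* Now all tests are conjunctions. We first show that few rules matter; sharper results of this kind for the uniform distribution appear in [12]. Let $p_i$ be the probability that rule $i$ of $c$ fires. We claim that, for $t\ge1$, only $O(t^k)$ rules have $p_i>2^{-t}$.

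These rules have distinct satisfiable conjunctions, at most $2^k$ on any one set of variables. By the sunflower lemma [6], any family of more than $k!(P-1)^k$ sets of size at most $k$ contains $P\ge2$ sets whose pairwise intersections all equal one core. Apply it with $2^kP$ in place of $P$, and then use the pigeonhole principle on the core. Among more than $2^kk!(2^kP)^k$ rules, we find $P$ that have the same literals on a core and use disjoint variables outside it.

The last of these rules fires only if the core literals hold and the remaining parts of the other $P-1$ all fail. Each remaining part holds with probability at least $(1+\alpha)^{-k}$, conditioned on all other variables. Thus
$$2^{-t}<\big(1-(1+\alpha)^{-k}\big)^{P-1}.$$
So $P=O(t)$, proving the claim. Summing over dyadic ranges of $p_i$ gives, for $0<\eta\le1/2$ and $1/2\le\sigma\le1$,
$$\sum_i\min(p_i,\eta)^\sigma=O\big(\eta^\sigma\log^k(1/\eta)\big).\tag{9}$$

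The learner outputs a shortest consistent list $h$. To bound its length, delete from $c$ the non-default rules with $p_i\le m^{-2}$. At most $r=O(\log^km)$ rules remain. By (9), a deleted rule fires somewhere on the sample with probability $O(\log^km/m)=o(1)$.

Hence, for large $n$, with probability at least $1-\delta$ the list $h$ has at most $r$ rules and error at most $\eta=\Theta(r\log n/m)$. Rule $i$ of $c$ lies in at most $r$ cells, each of mass at most $\min(p_i,\eta)$. By Lemma 8 and (9),
$$\mathsf R_\rho(h,c)\le rB^\rho\sum_i\min(p_i,\eta)^{1-\theta}\le B^\rho m^{-(1-\theta)}(\log n)^{O(1)}.$$
This tends to $0$ by (8). ∎

## B Proof of Theorem 11

We may assume that the system is satisfiable and, after removing redundant equations, consists of $r\ge1$ independent ones. Then $\mathsf S_0=2^{-r}$. Let $d_i$ be the weight of column $i$ of its matrix, so that $\sum_id_i\le kr$. The syndrome of a uniform input is uniform. Hence $2^r\mathsf S_\rho$ is the number of distinct sums of at most $\rho$ nonzero columns.

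Put $u=r/\rho$. For a set $G$ of at most $\rho$ nonzero columns and $j\ge0$, let
$$G_j=\{i\in G:d_i\le2^{-j}u\}.$$
Let $j^*$ be the least $j\ge6$ with $|G_j|\ge2^{-j}\rho$, and put $G'=G_{j^*}$. If there is no such $j$, put $G'=\emptyset$. Let $G''=G\setminus G'$. We fix $b=|G'|$ and count the two parts separately.

*The sum over $G'$.* Suppose $b\ge1$, and put $a=b/\rho$ and $t=\min(a,1/64)$. Then $2^{-j^*}\le t$, so this sum has weight at most $tub=tar$. The number of such vectors is at most
$$\big(e/(ta)\big)^{tar}\le(e/t^2)^{tar}\le2^{ar/4}=2^{ub/4},$$
because $t\log(e/t^2)\le1/4$ for $0<t\le1/64$. The bound $2^{ub/4}$ also holds for $b=0$.

*The set $G''$.* Let $\nu_i$ be the number of $j\ge0$ with $i\in G_j$, so that $d_i>2^{-\nu_i}u$. By the choice of $G'$, we have $|G''\cap G_j|\le2^{-j}\rho$ for all $j\ge6$. Therefore $\sum_{i\in G''}\nu_i\le7\rho$, and
$$\prod_{i\in G''}\frac{d_i}{ku}\ge2^{-7\rho}k^{-(\rho-b)}.$$
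The sum of these products over all sets of columns is $\prod_i(1+d_i/(ku))\le e^\rho$. So there are at most $(128e)^\rho k^{\rho-b}$ possibilities for $G''$.

Summing over $0\le b\le\rho$ and using $\rho+1\le2^\rho$,
$$2^r\mathsf S_\rho\le(128e)^\rho\sum_{b=0}^\rho k^{\rho-b}2^{ub/4}\le700^\rho\max\{k^\rho,2^{r/4}\}.$$
Thus either $\mathsf S_0\ge \mathsf S_\rho(700k)^{-\rho}$ or $\mathsf S_0\ge(\mathsf S_\rho\,700^{-\rho})^{4/3}$. Since $700^{4/3}<2^{13}$, the theorem holds in both cases. ∎
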